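\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{def}}
\newcommand{\dist}{\operatorname{dist}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Large sample covariance matrices of linear processes beyond square summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

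\begin{abstract}
We study the eigenvalues of $p^{-1}\X\X^T$, as $n/p\to y\in(0,\infty)$, when the rows of the $p\times n$ matrix $\X$ are linear processes $X_{i,t}=\sum_{j<t}c_jZ_{i,t-j}$ started at time one. The innovations are independent and standardized, with uniformly integrable squares. No summability or growth condition is placed on the coefficients. We prove that the Marchenko--Pastur type equation known for stationary linear processes holds whenever $C(z)=\sum c_jz^j$ is meromorphic in the unit disc and has finite non-tangential limits almost everywhere. Radial limits do not suffice. For $C$ analytic in the disc, the condition is necessary and sufficient for convergence under all substitutions of a strictly causal all-pass filter for the backshift. For an arbitrary coefficient sequence, the logarithmic moment of the spectral distribution stays bounded if and only if $C$ is of bounded type, and converges to the finite logarithmic moment of the limit law if and only if $C$ is in the Smirnov class. The moment of order $q\le1$ converges in mean to a finite limit if and only if $C\in H^{2q}$.
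\end{abstract}

\maketitle

\section{Introduction and main results}

Let $\X=(X_{i,t})$ be a $p\times n$ data matrix whose rows record $p$ variables at $n$ consecutive times. When $p$ is comparable to $n$, the eigenvalues of the sample covariance matrix are no longer close to their population counterparts, and one asks for their asymptotic distribution instead. We assume throughout that $p=p_n$ satisfies
\[
n/p\to y\in(0,\infty).
\]
The spectral distribution $F^A$ of a symmetric matrix $A$ is the empirical distribution of its eigenvalues. We write $S_n=p^{-1}\X\X^T$ and $F_n=F^{S_n}$. A limit $\hat F$ of $F_n$ is usually described through its Stieltjes transform
\[
m(z)=\int\frac{\hat F(\dd\lambda)}{\lambda-z},\qquad z\in\C^+=\{z:\Im z>0\}.
\]
For independent standardized entries the limit is the law of Marchenko and Pastur \cite{MP}, for which $1/m=-z+y/(1+m)$. See \cite{BS} for the general theory.

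Pfaffel and Schlemm \cite{PS} took the rows to be stationary linear processes $\sum_{j\ge0}c_jZ_{i,t-j}$ and expressed the limit in terms of their spectral density $f$. They assumed bounded fourth moments, the decay $|c_j|=O(j^{-1-\delta})$, and regularity of $f$ and its level sets. Related results are due to Bai and Zhou \cite{BZ}, and Yao \cite{Yao} treated absolutely summable coefficients. Merlev\`ede and Peligrad \cite{MePe} reached all square summable coefficients, as a special case of a theorem on regular stationary sequences with finite variance. Other extensions allow dependence across rows \cite{LAP,BMP,PP}. In all of this work the spectral density is integrable. For a linear process this means $\sum c_j^2<\infty$, which is also the condition for the stationary process to exist.

In this paper we show that square summability is not the natural limit of the theorem, and we identify the conditions that replace it. Let $(c_j)_{j\ge0}$ be any real sequence. As is usual for integrated and explosive time series, we start the processes at time one:
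\begin{equation}\label{model}
X_{i,t}=\sum_{j=0}^{t-1}c_jZ_{i,t-j},\qquad i=1,\dots,p,\quad t=1,\dots,n.
\end{equation}
The innovations $(Z_{i,t})$ are independent real random variables with
\begin{equation}\label{Z1}
\EE Z_{i,t}=0,\quad \EE Z_{i,t}^2=1,\quad
\frac1{pn}\sum_{i\le p}\sum_{t=1}^n\EE\bigl(Z_{i,t}^2\mathbf 1_{\{Z_{i,t}^2\ge\epsilon n\}}\bigr)\to0\quad\text{for all }\epsilon>0.
\end{equation}
For the converse statements and those on moments we also require
\begin{equation}\label{Z2}
\inf_{i,t}\EE|Z_{i,t}|>0.
\end{equation}
Standardized innovations satisfy both conditions if their squares are uniformly integrable. This includes identically distributed innovations and those of \cite{PS}.

We need some notation. Let $\D$ be the open unit disc, $\T$ its boundary, and $\Leb$ the uniform probability measure on $\T$. We call the formal power series $C(z)=\sum_{j\ge0}c_jz^j$ the \emph{filter}. It is said to be meromorphic in $\D$ if it converges near zero and its sum extends meromorphically to $\D$. Non-tangential boundary values are denoted by $C^*$.

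The filter is of \emph{bounded type} if it is a quotient of two bounded analytic functions on $\D$. It is in the \emph{Smirnov class} $N^+$ if the denominator can be chosen outer. A nonzero filter of bounded type can be written as $g/\Theta$, where $g\in N^+$ and $\Theta$ is an inner function having no inner factor in common with $g$; see \cite{Duren}. We put
\[
\kappa(C)=-\log|\Theta(0)|\in[0,\infty),\qquad\kappa(0)=0.
\]
Thus $\kappa(C)$ is the sum of $\log(1/|w|)$ over the poles $w\in\D$, plus the singular mass of $\Theta$. It vanishes exactly when $C\in N^+$. Finally, $H^r$ denotes the Hardy space.

\begin{theorem}\label{main}
Assume \eqref{Z1}. Suppose that $C$ is meromorphic in $\D$ and has a finite non-tangential limit at almost every point of $\T$, and put $f(\omega)=|C^*(\ee^{\ii\omega})|^2$. Then $F_n$ converges weakly, almost surely, to a non-random probability distribution $\hat F$. For $z\in\C^+$, its Stieltjes transform $m(z)$ is the unique solution in $\C^+$ of
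\begin{equation}\label{eq}
\frac1{m(z)}=-z+\frac y{2\pi}\int_0^{2\pi}\frac{f(\omega)}{1+f(\omega)m(z)}\,\dd\omega .
\end{equation}
If $\sum c_j^2<\infty$, the hypothesis on $C$ holds, $f$ is the spectral density, and the conclusion is also valid for the stationary processes $\sum_{j\ge0}c_jZ_{i,t-j}$.
\end{theorem}

The coefficients may grow exponentially, $C$ may have infinitely many poles, and neither $f$ nor $\log f$ need be integrable. Examples are given in Section \ref{examples}.

The hypothesis on $C$ is the exact one for a conclusion that depends only on the distribution of $f$, in the following sense. By an \emph{all-pass filter} we mean an inner function $\Theta$ with real coefficients and $\Theta(0)=0$. Substituting such a filter for the backshift operator replaces $C$ by $C\circ\Theta$. For a stationary linear process, this rearranges the spectral density and leaves its distribution unchanged.

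\begin{theorem}\label{converse}
Assume \eqref{Z1} and \eqref{Z2}, and let $C$ be analytic in $\D$. The following are equivalent.
\begin{enumerate}[i)]
\item $C$ has finite non-tangential limits almost everywhere.
\item For every all-pass filter $\Theta$, the spectral distributions generated by $C\circ\Theta$ converge weakly, almost surely, to a probability distribution that does not depend on $\Theta$.
\item For every all-pass filter $\Theta$, the spectral distributions generated by $C\circ\Theta$ are tight with positive probability.
\end{enumerate}
\end{theorem}

For convergence together with moments we obtain necessary and sufficient conditions for a single filter, about which nothing is assumed in advance. Put
\[
L_n(x)=\int\log(1+x\lambda)\,F_n(\dd\lambda)=\frac1p\log\det(I+xS_n),\qquad x>0.
\]

\begin{theorem}\label{moments}
Assume \eqref{Z1} and \eqref{Z2}. Let $(c_j)$ be an arbitrary real sequence, and let $x>0$.
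\begin{enumerate}[i)]
\item If $C$ is not of bounded type, then $L_n(x)\to\infty$ almost surely.
\item If $C$ is of bounded type, then Theorem \ref{main} applies, and
\[
L_n(x)\to\int\log(1+x\lambda)\,\hat F(\dd\lambda)+2y\,\kappa(C)<\infty
\]
almost surely and in $L^1$. In particular, the extra term is absent if and only if $C\in N^+$.
\item Let $0<q\le1$. If $C\in H^{2q}$, then $\int\lambda^q\,\dd F_n\to\int\lambda^q\,\dd\hat F<\infty$ in $L^1$. Otherwise $\int\lambda^q\,\dd F_n\to\infty$ almost surely.
\end{enumerate}
\end{theorem}

Square summability is the case $q=1$. It is therefore the condition for convergence of the mean eigenvalue, and is far from necessary for convergence of the distribution. The theorem also shows that if the logarithmic moment is bounded along a subsequence with positive probability, then the whole sequence $F_n$ converges almost surely. Our last result shows that several natural strengthenings of these theorems are false.

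\begin{proposition}\label{sharp}
Assume \eqref{Z1} and \eqref{Z2}. Each of the following occurs for some filter $C$ analytic in $\D$.
\begin{enumerate}[i)]
\item $C$ has finite radial limits almost everywhere and $\sum|c_j|^r<\infty$ for all $r>2$, but almost surely $(F_n)$ is not tight.
\item Almost surely $(F_n)$ is tight but does not converge.
\item Almost surely $F_n\to\delta_0$, although $C$ does not satisfy the hypothesis of Theorem \ref{main}.
\end{enumerate}
\end{proposition}

\begin{remark}
By iii), the substitutions cannot be dropped from Theorem \ref{converse}. We do not characterize weak convergence alone for a single filter.
\end{remark}

\begin{remark}
Theorems 1.1 and 1.2 of \cite{PS} are contained in the last sentence of Theorem \ref{main}. Their equations result from \eqref{eq} by the substitution $\lambda=f(\omega)$. If $f$ is bounded, comparison with a multiple of the identity in Lemma \ref{pan} below shows that $\hat F$ has bounded support.
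\end{remark}

\begin{remark}
The main step is a theorem of Szeg\H{o} type for triangular Toeplitz matrices, Theorem \ref{szego}. Such theorems are classical for bounded symbols \cite{GS,Parter,Avram}, and have been extended to integrable symbols and measures \cite{TZ}. For filters of bounded type, Theorem \ref{szego} can also be derived from the calculus of generalized locally Toeplitz sequences \cite{GLT}, which is closed under quotients. Non-stationary autoregressions of finite order were analysed by Gray \cite{Gray}, and the contribution of explosive roots to their log-determinant was found by Hashimoto and Arimoto \cite{HA}. The term $\kappa$ generalizes that contribution. To our knowledge, Theorem \ref{szego} beyond bounded type, and the characterizations in Theorems \ref{converse} and \ref{moments}, are new.
\end{remark}

Section \ref{proofs} contains the proofs, and Section \ref{examples} the examples.

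\section{Proofs}\label{proofs}

Let $T_n(C)=(c_{t-s}\mathbf 1_{\{s\le t\}})_{s,t\le n}$, with row index $t$, be the matrix of multiplication by $C$ on power series modulo $z^n$. We have $T_n(C_1C_2)=T_n(C_1)T_n(C_2)$ and $\|T_n(C)\|\le\sup_\D|C|$. With $\ZZ=(Z_{i,t})_{i\le p,\,1\le t\le n}$,
\[
\X=\ZZ T_n(C)^T,\qquad S_n=p^{-1}\ZZ\Sigma_n\ZZ^T,\qquad\Sigma_n=T_n(C)^TT_n(C).
\]
We first study $T_n(C)$, and in doing so we allow complex coefficients.

For an $n\times n$ matrix $A$, let $s_1(A)\ge\dots\ge s_n(A)$ be its singular values and $\mu_A$ their empirical distribution. Weak convergence of probability measures on $[0,\infty)$ is metrized by
\[
\varrho(\mu,\nu)=\int_0^\infty\bigl|\mu[0,s]-\nu[0,s]\bigr|\,\frac{\dd s}{(1+s)^2}.
\]
We write $\varrho(A,A')$ for $\varrho(\mu_A,\mu_{A'})$. With $h(s)=s/(1+s)$, this equals $n^{-1}\sum_j|h(s_j(A))-h(s_j(A'))|$. The \emph{defect} of an $n\times n$ contraction $V$ is $\df V=1-n^{-1}\tr V^*V$.

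\begin{theorem}\label{szego}
If $C$ is meromorphic in $\D$ and has finite non-tangential limits almost everywhere, then $\mu_{T_n(C)}$ converges weakly to the distribution $\mu$ of $|C^*|$ under $\Leb$.
\end{theorem}

\begin{proof}
We use Privalov's construction of a sawtooth domain on which $C$ is well behaved (see \cite{Koosis}), and then change variables conformally. Lemmas \ref{contraction} and \ref{composition} below show that this changes the singular value distribution only slightly.

\emph{The domain.} Fix $\epsilon\in(0,1/4)$. For $\zeta\in\T$ let $\Gamma(\zeta)=\{r\ee^{\ii\theta}\zeta:0<r<1,\ |\theta|\le1-r\}$, a non-tangential approach region. By the theorems of Egorov and Lusin there is a compact set $E\subset\T$ with $\Leb(\T\setminus E)<\epsilon$ such that $C^*$ is continuous on $E$, and $C(z)\to C^*(\zeta)$ as $z\to\zeta$ in $\Gamma(\zeta)$, uniformly in $\zeta\in E$. Using arc length as distance, put
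\[
G=\{r\zeta:\zeta\in\T,\ 0\le r<1-\dist(\zeta,E)\}.
\]
This is a Jordan domain containing $0$, and $\overline G\cap\T=E$.

Every nonzero $z\in\overline G\cap\D$ belongs to $\Gamma(\zeta)$, where $\zeta$ is a point of $E$ nearest to $z/|z|$. Hence $C(z)\to C^*(\zeta_0)$ whenever $z\to\zeta_0\in E$ within $\overline G\cap\D$. In particular, $C$ has only finitely many poles in $\overline G\cap\D$. If $\beta$ is the finite Blaschke product with these zeros, then $\beta C$ is analytic in $G$ and extends continuously to $\overline G$.

Let $\psi:\D\to G$ be a conformal bijection with $\psi(0)=0$. By Carath\'eodory's theorem it extends continuously to $\overline\D$. So $g=(\beta C)\circ\psi$ is analytic in $\D$ and continuous on $\overline\D$.

\emph{The boundary values.} Put $J=\{\zeta\in\T:|\psi(\zeta)|=1\}$ and $\eta=1-\Leb(J)$. Let $u$ be the Poisson integral of the indicator of $\T\setminus E$. If $r\zeta\in\partial G\cap\D$, the open arc of half-length $1-r$ centred at $\zeta$ misses $E$. This arc has measure $(1-r)/\pi$, and on it the Poisson kernel at $r\zeta$ is at least $1/(4(1-r))$. Thus $u\ge1/(4\pi)$ on $\partial G\cap\D$. The mean value property of $u\circ\psi$ gives
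\[
\eta\le4\pi u(0)\le4\pi\epsilon.
\]
Next, let $v\ge0$ be continuous on $\overline\D$ and harmonic in $\D$. Then
\[
\int_\T v\,\dd\Leb=v(0)=\int_\T v\circ\psi\,\dd\Leb\ge\int_Jv\circ\psi\,\dd\Leb.
\]
So the image under $\psi$ of the restriction of $\Leb$ to $J$ is dominated by $\Leb$; this is L\"owner's lemma. Since $|g|=|C^*\circ\psi|$ on $J$, the distribution $\mu'$ of $|g|$ on $\T$ and the distribution $\mu$ have a common part of mass $1-\eta$. Therefore $\varrho(\mu',\mu)\le\eta$.

\emph{Conclusion.} The coefficients of the inner function $\beta$ satisfy $\sum|\beta_j|^2=1$, so
\[
\df T_n(\beta)=1-\sum_{j<n}(1-j/n)|\beta_j|^2\to0.
\]
By Lemma \ref{contraction}, $\varrho(T_n(C),T_n(\beta C))\to0$. By Lemma \ref{composition}, $\varrho(T_n(\beta C),T_n(g))\le6\eta^{1/4}$. Finally, $\mu_{T_n(g)}\to\mu'$ by the Avram--Parter theorem \cite{Parter,Avram}, which states that the singular values of Toeplitz matrices with a bounded symbol are asymptotically distributed as its modulus. Altogether,
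\[
\limsup_n\varrho(\mu_{T_n(C)},\mu)\le6\eta^{1/4}+\eta,
\]
and we let $\epsilon\to0$.
\end{proof}

It is essential that the next two estimates do not involve the size of $A$ or $C$.

\begin{lemma}\label{contraction}
If $A$ is any $n\times n$ matrix and $V$ is a contraction, then $\varrho(A,AV)$ and $\varrho(A,VA)$ are at most $2\sqrt{\df V}$.
\end{lemma}

\begin{proof}
We may assume that $\delta=\sqrt{\df V}$ is positive. The number $k$ of singular values of $V$ below $1-\delta$ satisfies $k\delta\le n\df V$, so $k\le n\delta$. Replacing these singular values by one changes $V$ by a matrix of rank $k$. With the convention $s_j=0$ for $j>n$, it follows that
\[
(1-\delta)s_{j+k}(A)\le s_j(AV)\le s_j(A).
\]
Since $h((1-\delta)s)\ge h(s)-\delta$ and $0\le h\le1$, summation over $j$ gives $\varrho(A,AV)\le\delta+k/n\le2\delta$. For $VA$, take adjoints.
\end{proof}

\begin{lemma}\label{composition}
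Let $\psi:\D\to\D$ be analytic and injective with $\psi(0)=0$, and put $\eta=\Leb\{|\psi^*|<1\}$. For every formal power series $C$ and every $n$,
\[
\varrho\bigl(T_n(C),T_n(C\circ\psi)\bigr)\le6\eta^{1/4}.
\]
\end{lemma}

\begin{proof}
Write $\psi^k=\sum_{j\ge k}a_{jk}z^j$ for the $k$th power of $\psi$. The matrix $V=(a_{jk})_{0\le j,k<n}$ represents the map $g\mapsto g\circ\psi$ modulo $z^n$. By Littlewood's subordination theorem \cite{Duren}, this map is a contraction of $H^2$, so $V$ is a contraction. The identity $(Cg)\circ\psi=(C\circ\psi)(g\circ\psi)$ means that
\[
VT_n(C)=T_n(C\circ\psi)V.
\]
By Lemma \ref{contraction}, the distance in question is at most $4\sqrt{\df V}$. It remains to show that $\df V\le2\sqrt\eta$.

Parseval's identity gives $\sum_j|a_{jk}|^2\ge1-\eta$. Since $\psi$ is injective, the area formula gives, for $k\ge1$,
\[
\sum_jj|a_{jk}|^2=\frac1\pi\int_\D|(\psi^k)'|^2\,\dd A=\frac1\pi\int_{\psi(\D)}k^2|w|^{2k-2}\,\dd A(w)\le k.
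\]
Hence $(n-k)\sum_{j\ge n}|a_{jk}|^2\le\sum_j(j-k)|a_{jk}|^2\le k\eta$, which is also true for $k=0$. Consequently,
\[
1-\sum_{j<n}|a_{jk}|^2\le\eta+\frac{k\eta}{n-k}=\frac{n\eta}{n-k}.
\]
This is at most $\sqrt\eta$ when $n-k\ge n\sqrt\eta$. There are at most $n\sqrt\eta$ other columns, and each contributes at most one to $n\df V$.
\end{proof}

The next lemma is a variant of Szeg\H{o}'s extremal problem \cite{GS} for formal power series.

\begin{lemma}\label{determinant}
For every filter $C$ and every $x>0$, the sequence $\ell_n(x)=n^{-1}\log\det(I+xT_n(C)^*T_n(C))$ is non-decreasing. Its limit is
\[
\ell(x)=\int_\T\log(1+x|C^*|^2)\,\dd\Leb+2\kappa(C)<\infty
\]
if $C$ is of bounded type, and $\ell(x)=\infty$ otherwise.
\end{lemma}

\begin{proof}
Replacing $C$ by $\sqrt x\,C$, we may take $x=1$. Let $K_n=I+T_n(C)^*T_n(C)$, and put $\det K_0=1$. Deleting the first row and column of $K_n$ leaves $K_{n-1}$. The Schur complement formula therefore gives
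\[
\sigma_n:=\frac{\det K_n}{\det K_{n-1}}=\min\Bigl\{\sum_{j<n}\bigl(|g_j|^2+|(Cg)_j|^2\bigr):g_0=1\Bigr\},
\]
where $g=\sum g_jz^j$ ranges over formal power series. Thus $\sigma_n$ increases to some $\sigma\le\infty$, and $\ell_n(1)=n^{-1}\sum_{k\le n}\log\sigma_k$ increases to $\log\sigma$.

We claim that
\begin{equation}\label{extremal}
\sigma=\inf\bigl\{\|g\|_{H^2}^2+\|Cg\|_{H^2}^2:g_0=1\bigr\}.
\end{equation}
The inequality $\le$ is clear. If $\sigma<\infty$, a diagonal subsequence of the minimizers converges coefficientwise to some $g$. Each coefficient of $Cg$ involves finitely many coefficients of $g$, so every partial sum in \eqref{extremal} is at most $\sigma$ for this $g$. This proves the claim. It also shows that, if $\sigma<\infty$, then $C=(Cg)/g$ is a quotient of $H^2$ functions and hence of bounded type.

Now let $C\ne0$ be of bounded type, and let $\Theta$ be the inner function in the definition of $\kappa$. Suppose that $g,Cg\in H^2$ and $g(0)=1$. Factor $g=\Theta_1O$ with $\Theta_1$ inner and $O$ outer. Then $\Theta_1C=Cg/O\in N^+$, so $\Theta$ divides $\Theta_1$, and $|O(0)|=|\Theta_1(0)|^{-1}\ge\ee^{\kappa(C)}$. By Jensen's inequality,
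\[
\|g\|_{H^2}^2+\|Cg\|_{H^2}^2=\int|O^*|^2(1+|C^*|^2)\,\dd\Leb\ge\exp\Bigl(2\kappa(C)+\int\log(1+|C^*|^2)\,\dd\Leb\Bigr).
\]
The last integral is finite because $C$ is of bounded type. Equality holds for $g=\Theta O$, where $O$ is the outer function with $|O^*|^2$ proportional to $(1+|C^*|^2)^{-1}$ and $O(0)=1/\Theta(0)$. This $g$ is admissible, because $g$ and $Cg$ lie in $N^+$ and have bounded boundary values.
\end{proof}

We turn to the random matrices. The following lemma is known in substance.

\begin{lemma}\label{pan}
Assume \eqref{Z1}. Let $\Sigma_n$ be deterministic, positive semidefinite real $n\times n$ matrices such that $F^{\Sigma_n}$ converges weakly to a probability measure $H$. Then the spectral distribution of $p^{-1}\ZZ\Sigma_n\ZZ^T$ converges almost surely to a probability measure. Its Stieltjes transform is the unique solution in $\C^+$ of
\[
\frac1m=-z+y\int\frac{\lambda}{1+\lambda m}\,H(\dd\lambda).
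\]
\end{lemma}

\begin{proof}
For bounded $\|\Sigma_n\|$ and $H\ne\delta_0$ this is contained in \cite[Theorem 1]{Pan}. The case $H=\delta_0$ follows by comparison with $\Sigma_n+\epsilon I$. Uniqueness for general $H$ is proved in \cite{SB}.

In the unbounded case, replace the eigenvalues of $\Sigma_n$ that exceed $K$ by $K$, and call the resulting limit $\hat F_K$. By the rank inequality \cite[Theorem A.43]{BS}, the truncation changes the spectral distribution function by at most $yH[K,\infty)+o(1)$. Thus $(\hat F_K)$ is a Cauchy family in the L\'evy metric, and its limit is the almost sure limit for the original matrices. The equation passes to the limit because $|\lambda/(1+\lambda m)|\le1/\Im m$.
\end{proof}

Weak convergence ignores a few very large eigenvalues, and we need two estimates that take them into account. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_n$, and $\tau_1\ge\tau_2\ge\cdots$ those of $\Sigma_n=T_n(C)^TT_n(C)$. Part ii) below uses the small-ball method of Koltchinskii and Mendelson \cite{KM}.

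\begin{lemma}\label{random}
Assume \eqref{Z1} and \eqref{Z2}, and let $C$ be any real filter.
\begin{enumerate}[i)]
\item $\EE\exp(pL_n(x))\le\exp(n\ell_n(x))$ for all $x>0$.
\item There are constants $\gamma,\delta>0$ such that, almost surely for all large $n$, we have $\lambda_j\ge\gamma\tau_j$ for all $j\le k_n:=\min(n,\lfloor\delta p\rfloor)$.
\end{enumerate}
\end{lemma}

\begin{proof}
i) The rows $\xi_i$ of $\X$, written as columns, are independent with covariance matrix $R=T_n(C)T_n(C)^T$. For a positive definite matrix $M$ and $a=x/p$,
\[
\EE\det(M+a\xi_i\xi_i^T)=\det M\,\bigl(1+a\tr M^{-1}R\bigr)\le\det(M+aR).
\]
Apply this to one row after another in $\det(I+xS_n)=\det(I+a\sum_i\xi_i\xi_i^T)$.

ii) Let $z_i$ be the rows of $\ZZ$, and put $\alpha=\frac13\inf\EE|Z_{i,t}|$. For a unit vector $v$, symmetrization, Khintchine's inequality and Jensen's inequality give
\[
\EE|\langle z_i,v\rangle|\ge\frac1{2\sqrt2}\,\EE\Bigl(\sum_tv_t^2Z_{i,t}^2\Bigr)^{1/2}\ge\alpha.
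\]
Let $\chi(s)=\min(|s|,1/(2\alpha))$. Since $|s|-\chi(s)\le\alpha s^2/2$, we have $\EE\chi(\langle z_i,v\rangle)\ge\alpha/2$.

Put $\delta=(\alpha/16)^2$, let $U$ be the span of the first $k_n$ eigenvectors of $\Sigma_n$, and set
\[
\Delta=\sup_{v\in U,\ \|v\|=1}\frac1p\sum_{i=1}^p\bigl(\EE\chi(\langle z_i,v\rangle)-\chi(\langle z_i,v\rangle)\bigr).
\]
Symmetrization and the contraction principle \cite{LT} give $\EE\Delta\le2\sqrt{k_n/p}\le\alpha/8$. Changing one row changes $\Delta$ by at most $1/(2\alpha p)$. By the bounded differences inequality, $\PP(\Delta>\alpha/4)$ is exponentially small in $p$.

Hence, almost surely for large $n$, every unit vector $v\in U$ satisfies $p^{-1}\sum_i|\langle z_i,v\rangle|\ge\alpha/4$, and so $p^{-1}\|\ZZ v\|^2\ge\gamma:=\alpha^2/16$. Let $\Pi_j$ be the projection onto the first $j\le k_n$ eigenvectors of $\Sigma_n$. Then $S_n\ge\tau_jp^{-1}\ZZ\Pi_j\ZZ^T$, and the right-hand side has $j$ eigenvalues that are at least $\gamma\tau_j$.
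\end{proof}

Since $k_n/n$ has a positive limit, part ii) has the following consequence:
\begin{equation}\label{nottight}
\text{if }(\mu_{T_n(C)})_n\text{ is not tight, then almost surely }(F_n)_n\text{ is not tight.}
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{szego}, $F^{\Sigma_n}$ converges to the distribution of $f$. Lemma \ref{pan} now gives the convergence of $F_n$ and equation \eqref{eq}.

Suppose that $\sum c_j^2<\infty$. Then $C\in H^2$ has non-tangential limits by Fatou's theorem, and $|C^*|^2$ is the spectral density. Let $\X'$ be the matrix of the stationary processes. We have
\[
\EE\|\X'-\X\|_{\rm HS}^2=p\sum_{t=1}^n\sum_{j\ge t}c_j^2=o(p^2).
\]
Fix $z\in\C^+$, and let $m_n$ and $m_n'$ be the Stieltjes transforms at $z$ of the two spectral distributions. The function $s\mapsto(s^2-z)^{-1}$ is Lipschitz on $[0,\infty)$. The Hoffman--Wielandt inequality for singular values thus yields $\EE|m_n'-m_n|\to0$, and so $\EE m_n'\to m(z)$.

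The rows of $\X'$ are independent, and by the rank inequality a change in one row alters $m_n'$ by $O(1/p)$. The bounded differences inequality and the Borel--Cantelli lemma give $m_n'-\EE m_n'\to0$ almost surely. Applying this to a countable dense set of $z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
Let $W$ be a planar Brownian motion started at $0$, and let $\vartheta$ be its exit time from $\D$. We use two classical facts; see \cite{BGS} and \cite[Chapters 4 and 5]{Durrett}.
\begin{enumerate}[(a)]
\item A function $g$ analytic in $\D$ has finite non-tangential limits almost everywhere if and only if $\sup_{t<\vartheta}|g(W_t)|<\infty$ almost surely. In that case $g(W_t)\to g^*(W_\vartheta)$ almost surely as $t\uparrow\vartheta$.
\item If $g$ is analytic and not constant, then $g(W_t)$ is a time-changed planar Brownian motion.
\end{enumerate}

Assume i), and let $\Theta$ be an all-pass filter. By (a), $|\Theta(W_t)|\to1$ as $t\uparrow\vartheta$. By (b), $(\Theta(W_t))_{t<\vartheta}$ is therefore a time change of a Brownian motion started at $0$ and run until it leaves $\D$. Applying (a) first to $C$ and then to $C\circ\Theta$, we see that $C\circ\Theta$ has finite non-tangential limits almost everywhere, with the same distribution as $C^*$. Theorem \ref{main} gives ii), and ii) clearly implies iii).

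Now suppose that i) fails. By (a),
\[
\epsilon:=\PP\Bigl(\sup_{t<\vartheta}|C(W_t)|=\infty\Bigr)>0.
\]
Put $M_k=|C(0)|+k$, and let $G_k$ be the component of $\{|C|<M_k\}$ that contains $0$. These domains increase to $\D$. They are symmetric about the real axis, and simply connected by the maximum principle. Let $\psi_k:\D\to G_k$ be the conformal bijection with $\psi_k(0)=0$ and $\psi_k'(0)>0$. It has real coefficients. By the Schwarz lemma $\psi_k'(0)\to1$, so $\|\psi_k\|_{H^2}\to1$.

With probability at least $\epsilon$, $W$ leaves $G_k$ at a point of $\D$, and at such a point $|C|=M_k$. By (a) and (b), the bounded function $C\circ\psi_k$ has boundary modulus $M_k$ on a set of measure at least $\epsilon$.

We construct integers $n_1<n_2<\cdots$ and maps $g_k=\psi_k\circ\beta_k$, where $\beta_k$ is a real finite Blaschke product with $\beta_k(0)=0$. Start with $\beta_1(z)=z$, and suppose that $\beta_k$ is given. It preserves $\Leb$, so $g_k$ and $C\circ g_k$ have the same boundary distributions as $\psi_k$ and $C\circ\psi_k$. By Theorem \ref{szego} we can choose $n_k$ so large that
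\begin{itemize}
\item at least $\epsilon n_k/2$ singular values of $T_{n_k}(C\circ g_k)$ exceed $M_k/2$, and
\item the squares of the first $n_k$ coefficients of $g_k$ sum to at least $\|\psi_k\|_{H^2}^2-1/k$.
\end{itemize}
The function $\psi_{k+1}^{-1}\circ g_k$ maps $\D$ into itself, fixes $0$ and has real coefficients. Terminating its Schur algorithm after $n_k$ steps with the parameter $1$, unless it has terminated already, produces a real finite Blaschke product $\beta_{k+1}$ with the same first $n_k$ coefficients. Then $g_{k+1}\equiv g_k$ modulo $z^{n_k}$.

The maps $g_k$ therefore converge coefficientwise to a real analytic function $\Theta$ with $|\Theta|\le1$, $\Theta(0)=0$ and $\Theta\equiv g_k$ modulo $z^{n_k}$. The second property above gives $\|\Theta\|_{H^2}=1$, so $\Theta$ is an all-pass filter. As $T_{n_k}(C\circ\Theta)=T_{n_k}(C\circ g_k)$, the first property and \eqref{nottight} show that iii) fails.
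\end{proof}

\begin{proof}[Proof of Theorem \ref{moments}]
By Lemma \ref{random} ii), almost surely for large $n$, every non-decreasing function $\phi\ge0$ satisfies
\begin{equation}\label{lower}
\sum_{j\le p}\phi(\lambda_j)\ge\sum_{j\le k_n}\phi(\gamma\tau_j)\ge\frac{k_n}n\sum_{j\le n}\phi(\gamma\tau_j).
\end{equation}
Together with Lemma \ref{determinant}, this proves i).

ii) A function of bounded type has finite non-tangential limits almost everywhere, so Theorem \ref{main} applies. Write $\hat L(x)=\int\log(1+x\lambda)\,\dd\hat F$ and $\kappa=\kappa(C)$. For each $x'>0$, Lemma \ref{random} i), Markov's inequality and the Borel--Cantelli lemma give
\[
\limsup_nL_n(x')\le y\,\ell(x')\quad\text{almost surely}.
\]
By Fatou's lemma, $\hat L(x')\le y\,\ell(x')<\infty$.

By Theorem \ref{szego} there is a constant $K$ with $\tau_{k_n}\le K$ for large $n$. The first inequality in \eqref{lower} then gives
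\[
pL_n(x')\ge n\ell_n(\gamma x')-n\log(1+\gamma x'K).
\]
Hence $\liminf_nL_n(x')\ge2y\kappa-y\log(1+\gamma x'K)$ almost surely.

The function $\log(1+x\lambda)-\log(1+x'\lambda)$ is bounded and continuous in $\lambda\ge0$. The sequences $L_n(x)-\hat L(x)$ and $L_n(x')-\hat L(x')$ therefore have the same limit points. These lie between
\[
2y\kappa-y\log(1+\gamma x'K)-\hat L(x')\quad\text{and}\quad y\,\ell(x')-\hat L(x').
\]
As $x'\downarrow0$ along a sequence, both bounds tend to $2y\kappa$, which proves almost sure convergence. Lemma \ref{random} i) and Jensen's inequality give $\EE\ee^{L_n(x)}\le\ee^{n\ell(x)/p}$, so the convergence also holds in $L^1$.

iii) Let $q<1$. There is a constant $a_q>0$ such that
\[
\lambda^q=a_q\int_0^\infty\log(1+x\lambda)\,x^{-1-q}\,\dd x,\qquad\lambda\ge0.
\]
By Lemma \ref{determinant} and monotone convergence,
\[
\frac1n\sum_j\tau_j^q\ \uparrow\ a_q\int_0^\infty\ell(x)\,x^{-1-q}\,\dd x.
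\]
The limit is finite exactly when $C$ is of bounded type, $\kappa(C)=0$ and $C^*\in L^{2q}$. By Smirnov's theorem \cite[Theorem 2.11]{Duren}, this is equivalent to $C\in H^{2q}$. If the limit is infinite, \eqref{lower} shows that $\int\lambda^q\,\dd F_n\to\infty$ almost surely. If it is finite, then
\[
\EE\Bigl|\int\lambda^q\,\dd F_n-\int\lambda^q\,\dd\hat F\Bigr|\le a_q\int_0^\infty\EE|L_n(x)-\hat L(x)|\,x^{-1-q}\,\dd x.
\]
The expectation on the right tends to zero by ii), and it is bounded by $(n/p+y)\ell(x)$. Dominated convergence gives the assertion, and the bound $\hat L\le y\ell$ shows that the limit is finite.

For $q=1$ we have $n^{-1}\sum_j\tau_j=\sum_{j<n}(1-j/n)c_j^2\uparrow\sum_jc_j^2$. If this sum is infinite, we use \eqref{lower} again. Otherwise $\EE\int\lambda\,\dd F_n\to y\sum c_j^2$. Equation \eqref{eq} extends by continuity to $z=-s<0$. As $s\to\infty$, the quantity $1/m(-s)-s$ tends both to $\int\lambda\,\dd\hat F$ and, by \eqref{eq}, to $y\sum c_j^2$. Thus the expectations converge to $\int\lambda\,\dd\hat F$. Since $\liminf\int\lambda\,\dd F_n\ge\int\lambda\,\dd\hat F$ almost surely, convergence in $L^1$ follows as in Scheff\'e's lemma.
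\end{proof}

\begin{proof}[Proof of Proposition \ref{sharp}]
i) For $\alpha\in(0,1)$ let $K_\alpha=\{r\ee^{\ii\theta}:0\le r\le1,\ \alpha\le|\theta|\le\pi\}$. We first find real polynomials $P$ with $P(0)=0$, with $|P|\le\alpha$ on $K_\alpha$, and with $P'(0)$ as large as we please. For $\delta>0$, Runge's theorem gives a polynomial $Q$ with $|Q(z)-(\delta-z)^{-1}|\le1$ on $K_\alpha$. By symmetry, $Q$ can be taken real. On $K_\alpha$ we have $|z|/|\delta-z|\le1/\sin\alpha$. So $P(z)=\alpha zQ(z)/(1+1/\sin\alpha)$ has the first two properties, and $P'(0)\to\infty$ as $\delta\to0$.

We define
\[
C(z)=\sum_{k\ge1}U_k(z)P_k(z^{N_k})
\]
inductively. Let $M_k$ be the supremum over $\D$ of the modulus of the sum of the first $k-1$ terms. Choose $P_k$ as above, with $\alpha=2^{-k}$ and $P_k'(0)\ge4(M_k+k)$. Let $U_k$ be a normalized Rudin--Shapiro polynomial \cite{Rudin}: it has degree $D_k-1$, coefficients $\pm D_k^{-1/2}$, and $|U_k|\le\sqrt2$ on $\overline\D$. The coefficients of the $k$th term have $\ell^r$ norm at most $\|P_k\|_{\ell^1}D_k^{1/r-1/2}$. Take $D_k$ so large that this is at most $2^{-k}$ for $r=2+1/k$. Finally, take $N_k\ge2\max(D_k,N_{k-1})$, with $N_0=1$.

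The series converges in $\ell^r$ for every $r>2$, so $C$ is analytic in $\D$. By the Borel--Cantelli lemma, almost every $\zeta\in\T$ satisfies $\zeta^{N_k}\in K_{2^{-k}}$ for all large $k$. The series then converges uniformly on the closed radius ending at $\zeta$, so the radial limit exists and is finite.

Let $n=2N_k$. Modulo $z^n$, the filter $C$ is the sum of its first $k-1$ terms and $P_k'(0)z^{N_k}U_k$. The matrix $T_n(z^{N_k}U_k)$ has norm at most $\sqrt2$, and its squared Hilbert--Schmidt norm is at least $N_k-D_k\ge n/4$. At least $n/16$ of its singular values are therefore at least $1/4$. So at least $n/16$ singular values of $T_n(C)$ are at least $P_k'(0)/4-M_k\ge k$. Now apply \eqref{nottight}.

ii) and iii) For real $a$ put
\[
\Psi_a(z)=\exp\Bigl(-\frac{2az}{1-z}\Bigr)=\ee^a\exp\Bigl(-a\frac{1+z}{1-z}\Bigr).
\]
Then $\Psi_a(0)=1$, and $|\Psi_a^*|=\ee^a$ almost everywhere. The function $\ee^{-a}\Psi_a$, or its reciprocal, is inner with value $\ee^{-|a|}$ at zero. Hence $T_n(\Psi_a(z^N))=\ee^aV^{\pm1}$, where $V$ is a contraction with diagonal entries $\ee^{-|a|}$, so that $\df V\le2|a|$. By Lemma \ref{contraction}, for all $n$, $N$ and $A$,
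\begin{equation}\label{step}
\varrho\bigl(T_n(\Psi_a(z^N))A,\,A\bigr)\le|a|+2\sqrt{2|a|}.
\end{equation}

Given $a_k\to0$, put $b_k=a_1+\dots+a_k$ and $C_k(z)=\prod_{j\le k}\Psi_{a_j}(z^{N_j})$. Start with $N_1=1$. By Theorem \ref{szego} we can choose $N_{k+1}>N_k$ such that the singular value distribution of $\ee^{-b_k}T_n(C_k)$ is within $\varrho$-distance $1/k$ of $\delta_1$ for all $n\ge N_{k+1}$. The products $C_k$ converge locally uniformly in $\D$ to a filter $C$ with $C(0)=1$.

Define $k(n)$ by $N_{k(n)+1}\le n<N_{k(n)+2}$. Then $C\equiv C_{k(n)+1}$ modulo $z^n$. By \eqref{step}, the singular value distribution of $\ee^{-b_{k(n)}}T_n(C)$ tends to $\delta_1$. By Lemma \ref{pan}, the spectral distribution of $\ee^{-2b_{k(n)}}S_n$ tends almost surely to the Marchenko--Pastur law.

Choosing $(b_k)$ bounded and divergent proves ii). Choosing $b_k\to-\infty$ gives $F_n\to\delta_0$ and $\mu_{T_n(C)}\to\delta_0$. If this $C$ had finite non-tangential limits almost everywhere, they would vanish by Theorem \ref{szego}. The Lusin--Privalov uniqueness theorem \cite{Koosis} would then force $C=0$, contradicting $C(0)=1$. This proves iii).
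\end{proof}

\section{Illustrative examples}\label{examples}

We assume \eqref{Z1} and \eqref{Z2} throughout this section.

\subsection{Autoregressive moving average processes}
Let $a$ and $b$ be coprime real polynomials with $a(0)=1$, and put $C=b/a$. Theorem \ref{main} holds with $f(\omega)=|b(\ee^{\ii\omega})/a(\ee^{\ii\omega})|^2$, wherever the zeros of $a$ lie. Other initial values in the recursion change $\X$ by a matrix of bounded rank, so they do not affect $\hat F$.

For $X_t=\varphi X_{t-1}+Z_t$, equation \eqref{eq} becomes
\[
\frac1m=-z+\frac y{\sqrt{(1-\varphi)^2+m}\,\sqrt{(1+\varphi)^2+m}},
\]
with principal square roots. This is the equation of \cite{BZ,PS}, now for every real $\varphi$. If $|\varphi|>1$, then $\hat F$ is the limit for the stationary process with parameter $1/\varphi$, scaled by $\varphi^{-2}$. The explosion is invisible in $\hat F$, but by Theorem \ref{moments} it adds $2y\log|\varphi|$ to the limit of $L_n(x)$.

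\subsection{Fractionally integrated ARMA processes}
Let $C(z)=(1-z)^{-d}b(z)/a(z)$, where $a$ has no zeros in $\overline\D$ and $b(1)\ne0$. The stationary theory covers $d<0$ in \cite{PS} and $d<1/2$ in \cite{MePe}. Since $C\in N^+$ for every real $d$, equation \eqref{eq} holds for all $d$ with
\[
f(\omega)=|1-\ee^{\ii\omega}|^{-2d}\,\Bigl|\frac{b(\ee^{\ii\omega})}{a(\ee^{\ii\omega})}\Bigr|^2,
\]
and the logarithmic moments converge to that of $\hat F$. For $0<q\le1$, the $q$th moment of $F_n$ converges in mean to a finite limit if $2qd<1$, and tends to infinity otherwise.

\subsection{Rapidly growing filters}
For $a>0$, the filter $C(z)=\exp\bigl(a(1+z)/(1-z)\bigr)$ has $f=1$ almost everywhere. Its coefficients are positive and not polynomially bounded, yet $\hat F$ is exactly the Marchenko--Pastur law. The filter has no poles, but $\kappa(C)=a$, so the limit of $L_n(x)$ exceeds its white noise value by $2ya$.

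Finally, consider
\[
C(z)=\frac1{\cos\bigl((1+z)/(1-z)\bigr)}.
\]
Its poles $w_k=((k+\frac12)\pi-1)/((k+\frac12)\pi+1)$, $k\ge0$, satisfy $\sum(1-w_k)=\infty$. So $C$ is not of bounded type, and $L_n(x)\to\infty$ almost surely. Nevertheless $C$ is analytic at every point of $\T\setminus\{1\}$. Theorem \ref{main} applies with $f(\omega)=\cosh^{-2}(\cot(\omega/2))\le1$, and $F_n$ converges almost surely to a distribution with bounded support.

\end{document}
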